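# Shells or Cubes: When a Distance Histogram Forces Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shell theory explains the separability of semantic classes by assuming that data comes from a hierarchical generative process. That process cannot be observed, but the histogram of pairwise distances can. We determine exactly which histograms force separable classes, with no assumption on how the data arose. Suppose all pairwise similarities lie in a given system of bands. Then exactly one of two things happens. In the first case, every such data set has classes cut out by boundedly many shells, each object lies in boundedly many classes, and boundedly many discrete labels determine the band of every pair. The bounds are independent of the dimension and the sample size. In the second case, the bands admit an explicit family of Hamming cubes, which has neither such classes nor such labels. A one-dimensional moment problem decides between the cases. For bands of width $w\le 1/3$, not counting negative similarities, the critical gap is exactly $(1-w)\sqrt w$. The same argument shows that the critical error for rounding matrices of factorization norm $\Gamma$ to integer matrices is $e^{-(\pi/4+o(1))\Gamma}$.

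**Index Terms**—high dimension, shell theory, semantics, separability, distance concentration, Hamming cube, factorization norm

## 1 Introduction

A photograph of a cat belongs to a handful of natural classes: cat, mammal, animal. A string of a thousand bits is in a different position. It is a one-bit variant of a thousand other strings. Each of these is the center of a perfectly good cluster, and no cluster has a better claim to it than another. Both kinds of data are high dimensional, yet only the first supports anything we would call semantics. What separates them?

Lin et al. [1] ask why semantic classification is possible at all. Their answer, shell theory, models objects as outcomes of a high dimensional hierarchy of generators. Distances then concentrate at values set by the hierarchy, and each generator occupies its own thin shell. This shows that one mechanism is sufficient, in the limit of infinitely many nearly independent coordinates. It leaves open what is necessary, and how much concentration is enough.

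We reason in the opposite direction, from the distances to the classes. Our setting is the following:

- Objects are unit vectors, of any number and any dimension.
- Their pairwise similarities lie in prescribed bands, separated by gaps.
- No hierarchy, independence or probability model is assumed.

The results are as follows.

**A complete dichotomy:** A band system forces separable classes if and only if it forces discrete labels, and this happens if and only if it excludes one explicit family of Hamming cubes (Theorem 1). The bit strings above are therefore the only obstruction.

**The exact noise threshold:** Bands of width $w\le1/3$ force semantics whenever their gaps exceed $(1-w)\sqrt w$. When negative similarities are not counted towards the width, this value is exactly optimal (Theorem 2).

**Rounding almost-integer matrices:** The method also applies to similarities between two different collections. This gives the sharp exponent in the noisy form of the idempotent theorem for Schur multipliers (Theorem 3).

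In summary, separability need not be derived from a hidden generative process. It can be certified from the gaps of the distance histogram, and we identify every band system for which this works.

### 1.1 Related Works

Most statistical accounts of high dimensional geometry start from a model and derive its distances. Besides shell theory [1], examples include the distribution-based clustering of [2] and the latent metric model of [3]. Murtagh [4] observed that high dimensional data tends to look ultrametric.

Results in the converse direction mostly require finitely many exact distances. Balla, Dräxler, Keevash and Sudakov [5] bound the size of spherical codes with fixed angles. Jiang, Tidor, Yao, Zhang and Zhao [6] show that a code with one acute and one obtuse angle is close to a complete multipartite graph. Chevalier and Hrushovski [7] prove a decomposition theorem for "scattered" sets in Hilbert space, a class that includes sets with finitely many inner products. We borrow their idea of applying von Neumann's alternating projections inside a weak closure. Our similarities may fill whole intervals, so scatteredness is not available. The new step is to turn any failure of the projections to stay in one band into a finite counterexample. This makes our criterion necessary as well as sufficient.

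A second line of work begins with Cohen's idempotent theorem [8], which Green and Sanders [9] made quantitative. Its matrix analogue was recently proved by Beke, Goh, Hatami, Jaffe and Naylor [10]: a Boolean matrix of bounded factorization norm is a signed sum of boundedly many blocky matrices. This is the closest result to ours. It gives labels, with explicit bounds, when the bands are single points. Arguments in the style of [9] also tolerate a sufficiently small error. For measures on abelian groups, Méla [11] found that the admissible norm is logarithmic in the inverse error, using mixtures of Riesz products as examples. Our cubes are such mixtures. We know of no earlier exact criterion for general bands.

That adjacency in the Hamming cube cannot be decided by boundedly many equality tests is due to [12] and [13]. Our generators resemble the good sets of Malliaris and Shelah [14], and our anchors resemble the specifying sets of query learning [15].

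## 2 Preliminaries

### 2.1 Notation

All Hilbert spaces are real.

**Definition 1.**

- A *data set* $X$ is a nonempty finite family of unit vectors in $\ell^2$, with repetition allowed. The *similarity* of $x$ and $y$ is $\langle x,y\rangle=1-\frac12\|x-y\|^2$.
- A *band system* is a list of $s\ge2$ disjoint closed intervals $I_1,\dots,I_s\subset[-1,1]$, which may be single points. Their union is $S$. The *gap* $\delta$ is the least distance between two bands.
- $X$ *fits* the system if $\langle x,y\rangle\in S$ for all $x,y\in X$, including $x=y$.
- $[t]$ is the index of the band nearest to $t$, with ties going to the smaller index. We write $g(x,y)=[\langle x,y\rangle]$.
- A *shell* with *anchor* $z$ is a set of unit vectors of the form $\{x:\langle x,z\rangle\in I_k\}$.
- A *profile* is any function $q:X\to\{1,\dots,s\}$. The profile of a vector $f$ is $\operatorname{prof}f:z\mapsto[\langle f,z\rangle]$.
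- A random unit vector $\mathbf A$ is an *$\eta$-generator* with profile $q$ if $P(\langle\mathbf A,z\rangle\in I_{q(z)})\ge1-\eta$ for every $z\in X$.

The last item keeps only one feature of the generators in [1]: their distance to any fixed point is almost constant.

### 2.2 Two Meanings of Semantics

Semantics may refer to classes that can be told apart, or to symbols that describe objects. We formalize both.

**Definition 2.**

- $X$ is *$C$-separable* if each profile $q$ can be given a set $Z(q)\subset X$ of at most $C$ anchors, such that no object lies in the class
$$V(q)=\{x\in X:\ g(x,z)=q(z)\text{ for all }z\in Z(q)\}$$
for more than $C$ profiles $q$.
- $X$ is *$C$-labelled* if there are maps $f_1,f_1',\dots,f_C,f_C'$ from $X$ to a set of labels, such that $g(x,y)$ is a function of the set $\{i:f_i(x)=f'_i(y)\}$.

Separability captures the two roles of a distinctive-shell. First, every $\eta$-generator with profile $q$ falls in all the shells defining $V(q)$ with probability at least $1-C\eta$. Second, under any distribution on $X$, the masses of all the classes sum to at most $C$. Among $M$ classes, the average class therefore accepts a random object with probability at most $C/M$.

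Next we define the obstruction.

**Definition 3.** A *drift* consists of a self-adjoint operator $T$ with $\|T\|\le1$ and unit vectors $u,v$, such that the three sequences
$$\langle T^{2n}u,u\rangle,\qquad\langle T^{2n}v,v\rangle,\qquad\langle T^{2n+1}u,v\rangle\qquad(n\ge0)\tag{1}$$
lie in $S$, and the third sequence meets more than one band.

The simplest candidates are $u=v=1$ and $T=\lambda\in(-1,1)$, for which (1) lists the powers of $\lambda$.

In general, terms $n$ and $n+1$ of each sequence differ by at most $\|T^{2n}(1-T^2)\|\le1/(n+1)$. Bands can thus change only while $n+1\le1/\delta$, which leaves finitely many possible itineraries through the bands. For each itinerary, (1) imposes linear inequalities on the moments of a $2\times2$ matrix-valued measure on $[-1,1]$. The existence of a drift is therefore a finite list of convex moment problems, in which no data set appears.

## 3 The Dichotomy

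**Theorem 1 (Shells or Cubes).** *For every band system, the following are equivalent.*

1. *There is a $C$ such that every data set that fits is $C$-separable.*
2. *There is a $C$ such that every data set that fits is $C$-labelled.*
3. *There is no drift.*

Section 3.1 shows that a drift rules out statements 1 and 2. Sections 3.2–3.4 prove both statements in the absence of a drift.

### 3.1 From a Drift to a Cube

Let $(T,u,v)$ be a drift. For $x\in\{0,1\}^N$, put $u_x=u$ if the Hamming weight $|x|$ is even, and $u_x=v$ otherwise. Define
$$D_\xi=\Big(\frac{1-T}2\Big)^{|\xi|}\Big(\frac{1+T}2\Big)^{N-|\xi|},\qquad \mathbf a(x)=\bigoplus_{\xi\in\{0,1\}^N}(-1)^{\xi\cdot x}D_\xi^{1/2}u_x .$$
Summing one coordinate at a time gives $\sum_\xi(-1)^{\xi\cdot z}D_\xi=T^{|z|}$. Hence, with $d$ the Hamming distance,
$$\langle\mathbf a(x),\mathbf a(y)\rangle=\langle T^{d(x,y)}u_x,u_y\rangle.\tag{2}$$
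These vectors form a data set that fits. We identify $x$ with $\mathbf a(x)$.

The powers $T^{2n}$ converge strongly. So there is a $D$ such that each sequence in (1) lies in the band of its limit whenever the exponent is at least $D$. Let $k_\infty$ be the index of the limiting band of the third sequence. Let $r$ be the largest odd exponent at which that sequence lies outside this band.

**Lemma 1.** *For each $C$ and all large $N$, the cube (2) is neither $C$-separable nor $C$-labelled.*

*Proof.* Fix an even vertex $y$, and let $\mathbf A_y$ be uniform on the $\binom Nr$ vertices at distance $r$ from $y$. These vertices are odd. Define the profile
$$q_y(z)=[\langle T^{d(y,z)+r}v,u_z\rangle].$$

If $d(y,z)\ge D+r$, then $d(\mathbf A_y,z)\ge D$, so $g(\mathbf A_y,z)=q_y(z)$ always. Otherwise $d(\mathbf A_y,z)=d(y,z)+r$, unless one of the $r$ flipped coordinates is a coordinate where $y$ and $z$ differ. Thus $\mathbf A_y$ is an $\eta$-generator with profile $q_y$, where $\eta=r(D+r)/N$.

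Among even vertices $z$, we have $q_y(z)\ne k_\infty$ exactly when $z=y$. The $2^{N-1}$ profiles $q_y$ are therefore distinct. For any choice of at most $C$ anchors, $V(q_y)$ contains at least $(1-C\eta)\binom Nr$ odd vertices. There are $2^{N-1}$ odd vertices, so one of them lies in at least $(1-C\eta)\binom Nr$ classes. This exceeds $C$ for large $N$.

For labels, let $M(x,y)=1$ if $d(x,y)$ is odd and $g(x,y)\ne k_\infty$, and let $M(x,y)=0$ otherwise. Then $M(x,y)=h(x+y)$, where $h$ equals $1$ on weight $r$ and vanishes on larger weights. The eigenvalues of $M$ are the values of
$$p(\xi)=\sum_zh(z)(-1)^{\xi\cdot z}.$$
This function has degree $r$, and $\mathbb Ep^2\ge\binom Nr$ for uniform $\xi$. Bonami's inequality [16] states that $\mathbb Ep^4\le9^r(\mathbb Ep^2)^2$. Hölder's inequality gives $(\mathbb Ep^2)^3\le(\mathbb E|p|)^2\,\mathbb Ep^4$. Together they bound the trace norm from below:
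$$2^{-N}\|M\|_{\rm tr}=\mathbb E|p|\ge3^{-r}\binom Nr^{1/2}.\tag{3}$$

Call a matrix of the form $\mathbf 1[f(x)=f'(y)]$ *blocky*. Its ones form rectangles with disjoint rows and disjoint columns, so here its trace norm is at most $2^N$. Entrywise products of blocky matrices are blocky.

If the cube is $C$-labelled, then $M$ is a Boolean function of $C+1$ blocky matrices, the extra one comparing parities. The multilinear expansion of this function has coefficients of total absolute value at most $3^{C+1}$. Hence $2^{-N}\|M\|_{\rm tr}\le3^{C+1}$, which contradicts (3) for large $N$. □

### 3.2 Limits of Data Sets

For use in Sec. 5, we prove the other direction for pairs of data sets. Fix a closed set $R\subset[-1,1]$. A pair $(X,Y)$ is *admissible* if similarities between $X$ and $Y$ lie in $S$, while those within $X$ and within $Y$ lie in $R$.

The definitions adapt as follows. Profiles are functions on $Y$, anchors come from $Y$, and classes are subsets of $X$. The maps $f_i$ are defined on $X$ and the maps $f_i'$ on $Y$. An *$R$-drift* is defined like a drift, except that the first two sequences in (1) must lie in $R$.

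**Proposition 1.** *If there is no $R$-drift, there is a $C$ such that every admissible pair is $C$-separable and $C$-labelled.*

Taking $X=Y$ and $R=S$ completes Theorem 1. From here through Sec. 3.4, we assume there is no $R$-drift.

Fix a sequence $(X_m,Y_m)$ of admissible pairs. Let $E$ be a set with a map $m:E\to\mathbb N$, and let $\mathcal U$ be an ultrafilter on $E$. We write "a.e." for "on a set in $\mathcal U$". Every statement about $e\in E$ either holds a.e. or fails a.e.

Let $\mathcal H$ be the space of bounded maps $F:E\to\ell^2$ with the inner product
$$\langle F,G\rangle=\lim_{\mathcal U}\langle F(e),G(e)\rangle,$$
modulo maps of norm zero. This is the ultrapower of $\ell^2$, a Hilbert space.

A *view* is a map $a$ on $E$ such that $a(e)$ determines $m(e)$. Let $\mathcal H_a$ consist of the elements having a representative that depends only on $a(e)$. It is isometric to the ultrapower along the image of $\mathcal U$ under $a$, so it is closed. Let $P_a$ be the orthogonal projection onto it.

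Let $\mathcal X\subset\mathcal H$ be the set of elements represented by maps with $F(e)\in X_{m(e)}$ for all $e$. Define $\mathcal Y$ likewise, and write $\overline{\mathcal X},\overline{\mathcal Y}$ for the weak closures. The sets $R$ and $S$ are closed, and the inner product is weakly continuous in each variable. Taking closures in one variable at a time gives
$$\langle\overline{\mathcal X},\overline{\mathcal X}\rangle\subset R,\qquad\langle\overline{\mathcal Y},\overline{\mathcal Y}\rangle\subset R,\qquad\langle\overline{\mathcal X},\overline{\mathcal Y}\rangle\subset S.\tag{4}$$

An ordinary average can move a similarity into a gap. The next lemma shows that the projections $P_a$ cannot.

**Lemma 2.** *For every view $a$, the projection $P_a$ maps $\overline{\mathcal X}$ into $\overline{\mathcal X}$ and $\overline{\mathcal Y}$ into $\overline{\mathcal Y}$.*

*Proof.* By symmetry and the weak continuity of $P_a$, it suffices to show that $G=P_aF$ lies in $\overline{\mathcal X}$ when $F\in\mathcal X$.

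Fix $W_1,\dots,W_n\in\mathcal H$ and $\eta>0$. Represent $G$ and $W_i'=P_aW_i$ by functions of $a(e)$. Since $F-G\perp\mathcal H_a$, the set
$$E'=\{e:\ |\langle F(e)-G(e),W_i'(e)\rangle|<\eta\text{ for all }i\}$$
belongs to $\mathcal U$. In each nonempty fiber of $a$ choose one point, taking it from $E'$ whenever possible. Let $\sigma(e)$ be the point chosen in the fiber of $e$, and put $F'(e)=F(\sigma(e))$.

Then $F'\in\mathcal X\cap\mathcal H_a$. For $e\in E'$ we have $\sigma(e)\in E'$, so $|\langle F'(e)-G(e),W_i'(e)\rangle|<\eta$. As $F'-G\in\mathcal H_a$,
$$|\langle F'-G,W_i\rangle|=|\langle F'-G,W_i'\rangle|\le\eta\qquad\text{for all }i.$$
Thus every weak neighborhood of $G$ meets $\mathcal X$. □

Below, $\operatorname{prof}F(e)$ is always taken on $Y_{m(e)}$.

**Lemma 3.** *Let $F\in\overline{\mathcal X}$.*

*(a) For $W\in\mathcal Y$ and any representatives, $[\langle F(e),W(e)\rangle]=[\langle F,W\rangle]$ a.e.*

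*(b) Any two representatives of $F$ have the same profile a.e.*

*Proof.* By (4), $\langle F,W\rangle\in S$, and $\langle F(e),W(e)\rangle$ is a.e. within $\delta/3$ of this number. This proves (a).

For (b), let $W(e)\in Y_{m(e)}$ be a point where the two profiles differ, chosen arbitrarily if there is none. By (a), the profiles agree at $W(e)$ a.e. Hence they are equal a.e. □

The next lemma is the only place where the absence of a drift is used.

**Lemma 4 (Common Part).** *Let $a,b$ be views, and let $Q$ be the projection onto $\mathcal H_a\cap\mathcal H_b$. If $F\in\mathcal X\cap\mathcal H_a$ and $G\in\mathcal Y\cap\mathcal H_b$, then $QF\in\overline{\mathcal X}$ and*
$$[\langle F,G\rangle]=[\langle QF,G\rangle].\tag{5}$$

*Proof.* On $\mathcal H_a\oplus\mathcal H_b$, define $T(f,f')=(P_af',P_bf)$. This is a self-adjoint contraction. For the unit vectors $u=(F,0)$ and $v=(0,G)$, the sequences (1) are
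$$\langle(P_aP_b)^nF,F\rangle,\qquad\langle(P_bP_a)^nG,G\rangle,\qquad\langle(P_aP_b)^nF,G\rangle .$$
By Lemma 2 and (4), the first two lie in $R$ and the third lies in $S$. There is no $R$-drift, so the third sequence stays in the band of its first term, $\langle F,G\rangle$.

Von Neumann's alternating projection theorem [17] states that $(P_aP_b)^nF\to QF$ in norm. Both claims follow, because $\overline{\mathcal X}$ and the bands are closed. □

### 3.3 Shells

We now prove the separability claim of Proposition 1. Suppose it is false. For each $m$, choose an admissible pair $(X_m,Y_m)$ that is not $m$-separable.

Let $E$ be the set of triples $e=(m,x,q)$, where $x\in X_m$ and $q$ is a profile on $Y_m$. Use the views $a(e)=(m,x)$ and $b(e)=(m,q)$.

Consider two kinds of rule. An *anchor rule* $z$ assigns a point $z(m,q)\in Y_m$ to each $(m,q)$. A *naming rule* $f$ assigns a profile $f(m,x)$ on $Y_m$ to each $(m,x)$. Put
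$$A_z=\{e:\ g(x,z(m,q))=q(z(m,q))\},\qquad B_f=\{e:\ q\ne f(m,x)\}.$$

Suppose some intersection $A_{z_1}\cap\dots\cap A_{z_n}\cap B_{f_1}\cap\dots\cap B_{f_n}$ were empty. Take $Z(q)=\{z_1(m,q),\dots,z_n(m,q)\}$. Then $x\in V(q)$ forces $q$ to be one of the $n$ profiles $f_i(m,x)$. Every pair in the sequence would be $n$-separable, contrary to its choice. So all such finite intersections are nonempty, and some ultrafilter $\mathcal U$ contains every $A_z$ and every $B_f$.

Let $F(e)=x$. The element $QF$ has a representative $F_a$ depending only on $(m,x)$, and a representative $F_b$ depending only on $(m,q)$.

Let $z(m,q)$ be a point at which $\operatorname{prof}F_b$ differs from $q$, chosen arbitrarily if there is none. Put $G(e)=z(m,q)$, so that $G\in\mathcal Y\cap\mathcal H_b$. Almost everywhere,
$$q(G(e))=g(x,G(e))=[\langle F,G\rangle]=[\langle QF,G\rangle]=[\langle F_b(e),G(e)\rangle].$$
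The four equalities use, in order, $A_z\in\mathcal U$, Lemma 3(a), Lemma 4 and Lemma 3(a).

By the choice of $z$, it follows that $q=\operatorname{prof}F_b(e)$ a.e. Lemma 3(b) then gives $q=\operatorname{prof}F_a(e)$ a.e. But $f=\operatorname{prof}F_a$ is a naming rule, so this contradicts $B_f\in\mathcal U$. □

### 3.4 Labels

We next prove the labelling claim. Suppose it is false, and choose admissible pairs $(X_m,Y_m)$ that are not $m$-labelled.

Let $E$ be the set of triples $e=(m,x,y)$ with $x\in X_m$ and $y\in Y_m$. Use the views $a(e)=(m,x)$ and $b(e)=(m,y)$, and put $F(e)=x$ and $G(e)=y$.

A *test* is a subset of $E$ of the form $\{f(m,x)=f'(m,y)\}$. No finite collection $\mathcal T$ of tests determines $g$ on $E$, since otherwise every pair would be $|\mathcal T|$-labelled. So for each finite $\mathcal T$, there are points $e_{\mathcal T},e'_{\mathcal T}$ that belong to the same tests of $\mathcal T$ but have different values of $g$.

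Take an ultrafilter on the finite collections that contains $\{\mathcal T:\tau\in\mathcal T\}$ for every test $\tau$. Let $\mathcal U$ and $\mathcal U'$ be its images under $\mathcal T\mapsto e_{\mathcal T}$ and $\mathcal T\mapsto e'_{\mathcal T}$. These two ultrafilters contain the same tests, but $g$ has different a.e. values under them. We show in three steps that this is impossible.

*Step 1: A shared view.* Under $\mathcal U$, let $F_a$ and $F_b$ be representatives of $QF$ that depend only on $a$ and on $b$, respectively. Let $F_a',F_b'$ be the corresponding maps under $\mathcal U'$. Define the views
$$c=(m,\operatorname{prof}F_a,\operatorname{prof}F_a'),\qquad\tilde c=(m,\operatorname{prof}F_b,\operatorname{prof}F_b').$$
Thus $c$ depends only on $(m,x)$, and $\tilde c$ only on $(m,y)$.

The sets $\{\operatorname{prof}F_a=\operatorname{prof}F_b\}$ and $\{\operatorname{prof}F'_a=\operatorname{prof}F'_b\}$ are tests. By Lemma 3(b), each belongs to one of the ultrafilters, and hence to both. So under either ultrafilter, $c=\tilde c$ a.e. and $\mathcal H_c=\mathcal H_{\tilde c}\subset\mathcal H_a\cap\mathcal H_b$.

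*Step 2: The shared view determines the band.* Work under $\mathcal U$. Write $P_cF=\phi\circ c$ with $\phi$ bounded. This element lies in $\overline{\mathcal X}$ by Lemma 2.

The profiles of $F_a(e)$ and of $\phi(c(e))$ are both functions of $c(e)$. We can therefore choose $W(e)\in Y_{m(e)}$, as a function of $c(e)$, to be a point where they differ whenever there is one. Since $W\in\mathcal H_c\subset\mathcal H_a\cap\mathcal H_b$,
$$\langle QF,W\rangle=\langle F,W\rangle=\langle P_cF,W\rangle.$$
By Lemma 3(a), the two profiles agree at $W(e)$ a.e., so they are equal a.e. Evaluating them at $y$, and using Lemma 3(a) and (5), gives
$$[\langle F,G\rangle]=[\langle QF,G\rangle]=[\langle P_cF,G\rangle]=[\langle P_cF,P_cG\rangle].\tag{6}$$
The left side is the a.e. value of $g$. The same argument, with $F'_a$ in place of $F_a$, proves (6) under $\mathcal U'$.

*Step 3: The right side of (6) is the same for both ultrafilters.* A subset of $E$ defined by $(m,x)$ alone is a test, with $f'$ constant. Hence every bounded real function of $(m,x)$ has the same limit along $\mathcal U$ and $\mathcal U'$. The same holds for functions of $(m,y)$.

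The identity $P_cF=\phi\circ c$ says that
$$\lim\langle x-\phi(c(e)),\theta(c(e))\rangle=0\qquad\text{for every bounded }\theta.$$
This involves only $(m,x)$, so the same $\phi$ serves for both ultrafilters. Likewise, a single bounded $\psi$ gives $P_cG=\psi\circ\tilde c$ for both. Finally, since $c=\tilde c$ a.e.,
$$\langle P_cF,P_cG\rangle=\lim\langle\phi(c(e)),\psi(c(e))\rangle,$$
and this again involves only $(m,x)$.

By (6), $g$ has the same a.e. value under $\mathcal U$ and $\mathcal U'$, which is a contradiction. This proves Proposition 1 and Theorem 1. □

### 3.5 An Intuitive Reading of the Proof

This subsection is informal. Take two related objects $x$ and $y$. Replace $x$ by the average of the objects that could take its place beside $y$. Then average the result over the objects that could take the place of $y$, and keep alternating. Lemma 2 says that, in the limit, these averages have only similarities that the histogram already allows.

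In a hierarchical process, the first average is the mean of the most recent common generator, and later averages change nothing. That mean can be named from $x$ alone and from $y$ alone, so it acts as a shared label.

In a cube, each average takes one more step away from the starting point. The similarity decays geometrically, and there is no shared ancestor that accounts for it. Theorem 1 says that if the histogram has no room for this decay to cross a gap, every band is explained by shared labels.

## 4 How Thick May a Shell Be?

In finite dimensions, distances concentrate only approximately. Theorem 1 tells us exactly how much spread can be tolerated.

Say a band system has *width at most $w$* if each $I_k\cap[0,1]$ has length at most $w$. Negative similarities correspond to distances beyond the statistical maximum $\sqrt2$ of [1], and they are not counted. For $0\le w\le1$, define
$$\Phi(w)=\max_{0\le t\le w}\sqrt t\,(1-t)=\begin{cases}(1-w)\sqrt w,&w\le1/3,\\ 2/(3\sqrt3),&w\ge1/3.\end{cases}$$

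**Theorem 2 (Noise Threshold).** *Let $0\le w\le1$ and $\delta>0$. The statements of Theorem 1 hold for every band system of width at most $w$ and gap at least $\delta$ if and only if $\delta>\Phi(w)$.*

*Proof.* Suppose $\delta\le\Phi(w)$. Put $\lambda=\sqrt{\min(w,1/3)}$ and take the bands
$$\{-\lambda\},\qquad[-\lambda^3,\lambda^2],\qquad\{1\}.$$
The width is at most $w$ and the gap is $\lambda-\lambda^3=\Phi(w)$. The choice $T=-\lambda$, $u=v=1$ is a drift.

Now suppose $\delta>\Phi(w)$, and let the three sequences (1) lie in $S$. Let $\nu$ be the spectral measure of $T^2$ at $u$, restricted to $[0,1)$, and let $\ell\ge0$ be the mass removed at $1$. Then
$$\langle T^{2j}u,u\rangle=\ell+a_j,\qquad a_j=\int t^j\,d\nu(t)\downarrow0 .$$
In particular $\ell\in S$. Let $k$ be the least index for which $\ell+a_k$ lies in the band of $\ell$. Then $a_k\le w$.

The function $\Phi$ is concave and nondecreasing, with $\Phi(0)=0$, and $\nu$ has mass at most one. So Jensen's inequality gives $\int\Phi(t^j)\,d\nu\le\Phi(a_j)$.

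If $k\ge2$, then $t^{k-1}(1-t)\le t^{k/2}(1-t^k)\le\Phi(t^k)$, and hence
$$\delta\le a_{k-1}-a_k=\int t^{k-1}(1-t)\,d\nu\le\Phi(a_k)\le\Phi(w).$$
This is false, so $k\le1$ and $a_1\le w$. For the positive operator $B=|T|(1-T^2)$, we obtain
$$\langle Bu,u\rangle=\int\sqrt t\,(1-t)\,d\nu\le\Phi(a_1)\le\Phi(w).$$
The same bound holds for $v$.

Since $T^{2n+1}(1-T^2)=B^{1/2}\operatorname{sgn}(T)\,T^{2n}B^{1/2}$, the Cauchy–Schwarz inequality gives
$$|\langle T^{2n+1}u,v\rangle-\langle T^{2n+3}u,v\rangle|\le\langle Bu,u\rangle^{1/2}\langle Bv,v\rangle^{1/2}\le\Phi(w)<\delta.$$
The third sequence never changes band, so there is no drift. □

**Implications:** For narrow bands, the width must be below roughly the *square* of the gap. It is not enough for the peaks of a histogram to be visibly separate. At the other extreme, gaps above $2/(3\sqrt3)\approx0.385$ force semantics however wide the bands are.

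The square law does not depend on negative similarities. For $0<w<1$, the bands $[0,w]$, $\{\sqrt w\}$, $\{1\}$ have gap $\sqrt w-w$ and admit the drift $T=\sqrt w$. For nonnegative similarities, the critical gap is therefore also $(1+o(1))\sqrt w$ as $w\to0$.

## 5 From One Collection to Two

When queries are compared with a gallery, only the cross similarities are constrained. The natural scale is then the *factorization norm* $\gamma_2(A)$, the least value of $\max_i\|x_i\|\cdot\max_j\|y_j\|$ over all representations $A_{ij}=\langle x_i,y_j\rangle$. It equals the Schur multiplier norm of $A$. Blocky matrices have $\gamma_2\le1$.

**Theorem 3 (Rounding).** *Let $\Gamma\ge1$ and $0\le\varepsilon<1/2$. Consider all finite real matrices $A$ with $\gamma_2(A)\le\Gamma$ whose entries are within $\varepsilon$ of integers. Let $A_{\mathbb Z}$ be the nearest integer matrix.*

*(a) If $\varepsilon<e^{-\pi(\Gamma+3)/4}/(\Gamma+3)$, every $A_{\mathbb Z}$ is a signed sum of at most $C(\Gamma,\varepsilon)$ blocky matrices.*

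*(b) If $\varepsilon\ge4/(\pi\sinh(\pi\Gamma/4))$, the norms $\gamma_2(A_{\mathbb Z})$ are unbounded, so no such constant exists.*

The critical error is thus $e^{-\pi\Gamma/4}$, up to a factor $O(\Gamma)$. The case $\varepsilon=0$ recovers the qualitative theorem of [10]. The proof is in Appendix A.

## 6 General Discussion

### 6.1 Trees Are Not Forced

Let the vectors $e_i,e'_j$ be orthonormal. The objects $(e_i+e'_j)/\sqrt2$ have similarities in $\{0,\frac12,1\}$, so Theorem 2 applies with $w=0$. Their natural classes are the rows and columns of a grid, and these cross. What a histogram can guarantee in general is a bounded number of attributes per object. A hierarchy is the special case in which the attributes are nested.

### 6.2 The Shell About the Mean Is Not Enough

Definition 2 allows several shells per class, whereas [1] uses one shell about the class mean. Without the hierarchical assumption, that single shell can be highly ambiguous.

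With orthonormal vectors, let class $j$ consist of the objects $\frac12e_0+\frac12e_j+\frac1{\sqrt2}e_{j,l}$, and add the object $e_0$. All similarities lie in $\{\frac14,\frac12,1\}$. As class $j$ grows, its mean tends to $\frac12(e_0+e_j)$. The members of the class are at squared distance $\frac12$ from this point, and so is $e_0$. One object therefore lies on the limiting shell of every class.

### 6.3 Limitations

First, the constant $C$ comes from a compactness argument. It depends only on the bands, but we give no explicit bound and no efficient way to find the anchors.

Second, every pair must lie in a band. Histograms whose gaps are only nearly empty are not covered.

Third, Theorem 1 classifies band systems. When a drift exists, a particular data set may still be separable, but its bands alone cannot certify this.

## 7 Conclusion

Shell theory derives separability from a model of how data is generated. We have characterized when separability follows from the bands of the distance histogram alone. At this level, separable classes and discrete labels are equivalent, and Hamming cubes are the only obstruction to either. The criterion is explicit enough to give the exact amount of noise that shells can bear. The main question left open is the size of the constant $C$.

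## Appendix A: Proof of Theorem 3

Take as bands the nonempty sets $\{t\in[-1,1]:|\Gamma t-k|\le\varepsilon\}$ for $k\in\mathbb Z$, and take $R=[-1,1]$. If $\gamma_2(A)\le\Gamma$, then $A/\Gamma$ is a matrix of inner products between vectors of norm at most one. Adding mutually orthogonal components makes these unit vectors without changing the matrix. So each matrix in the theorem comes from an admissible pair.

**Proof of (a).** Suppose there is no $R$-drift. By Proposition 1, $A_{\mathbb Z}$ is an integer-valued function of boundedly many blocky matrices, and its values are at most $\Gamma+1$ in absolute value. The multilinear expansion of this function gives the required signed sum. It remains to show that an $R$-drift forces $\varepsilon\ge e^{-\pi K/4}/K$, where $K=\Gamma+3$.

By the spectral theorem, an $R$-drift gives a signed measure $\sigma$ on $[-1,1]$ of total variation at most $\Gamma$, with $\int\lambda^n\,d\sigma=\Gamma\langle T^nu,v\rangle$. Its odd moments are within $\varepsilon$ of integers, and these integers are not all equal. The odd moments converge to $\sigma(\{1\})-\sigma(\{-1\})$.

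Let $r$ be the last odd index at which the nearest integer differs from that of the limit. Delete the atoms at $\pm1$ and multiply the measure by $\lambda^{r-1}$. The result $\sigma'$ has total variation at most $\Gamma$, and
$$\Big|\int\lambda\,d\sigma'\Big|\ge1-2\varepsilon,\qquad\Big|\int\lambda^n\,d\sigma'\Big|\le2\varepsilon\quad(n=3,5,\dots).\tag{7}$$

Put $\rho=1-1/K$ and
$$p(\lambda)=\sin\big(K\operatorname{artanh}(\rho\lambda)\big)=\sum_{n\text{ odd}}p_n\lambda^n .$$
Then $|p|\le1$ on $[-1,1]$, and $p_1=K\rho=\Gamma+2$. On the open unit disc, $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$, so $|\sin(K\operatorname{artanh}z)|\le e^{\pi K/4}$. Cauchy's estimates give $|p_n|\le\rho^ne^{\pi K/4}$, and hence $\sum|p_n|\le Ke^{\pi K/4}$.

Combining this with (7),
$$\Gamma\ge\Big|\int p\,d\sigma'\Big|\ge p_1-2\varepsilon\sum_n|p_n|\ge\Gamma+2-2\varepsilon Ke^{\pi K/4}.$$
Therefore $\varepsilon\ge e^{-\pi K/4}/K$, as required.

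**Proof of (b).** We follow Méla's strategy [11] of isolating the first moment. The measure is built from the weights of the classical interpolation formula behind Bernstein's inequality [18]. For $k\in\mathbb Z$, put
$$t_k=\frac{(k+\frac12)\pi}\Gamma,\qquad c_k=\frac{(-1)^k}{\Gamma t_k^2}.$$
Let $\sigma$ place mass $c_k$ at $\tanh t_k$. Its total variation is $\Gamma$, because $\sum_k(k+\frac12)^{-2}=\pi^2$.

For odd $n$, consider the function
$$\frac{\tanh^nt}{t^2\cos\Gamma t}$$
in the strip $|\operatorname{Im}t|\le\pi/4$, where $|\tanh t|\le1$. Its residue at $0$ is $\mathbf 1[n=1]$, and its residue at $t_k$ is $-c_k\tanh^nt_k$. It has no other poles in the strip.

Integrate around the rectangle cut from the strip by $\operatorname{Re}t=\pm j\pi/\Gamma$, and let the integer $j$ tend to infinity. On the vertical sides $|\cos\Gamma t|\ge1$, so their contribution vanishes. On each horizontal line, $|\cos\Gamma t|\ge\sinh(\pi\Gamma/4)$ and $\int|t|^{-2}\,|dt|=4$. The residue theorem gives
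$$\Big|\int\lambda^n\,d\sigma-\mathbf 1[n=1]\Big|\le\frac4{\pi\sinh(\pi\Gamma/4)}\le\varepsilon.\tag{8}$$

Let $T$ be multiplication by $\lambda$ on $L^2(|\sigma|/\Gamma)$, and let $u=1$ and $v=d\sigma/d|\sigma|$. Form the cube (2). For even $x$ and odd $y$, put
$$A(x,y)=\Gamma\langle\mathbf a(x),\mathbf a(y)\rangle=\int\lambda^{d(x,y)}\,d\sigma.$$
Then $\gamma_2(A)\le\Gamma$. By (8), the entries of $A$ are within $\varepsilon$ of integers, and $A_{\mathbb Z}$ is the bipartite adjacency matrix of the $N$-cube.

The trace norm of $A_{\mathbb Z}$ is half that of the full adjacency matrix. By (3) with $r=1$, it is at least $2^{N-1}\sqrt N/3$. The trace norm of an $n\times n$ matrix is at most $n$ times its factorization norm. Hence $\gamma_2(A_{\mathbb Z})\ge\sqrt N/3$, which is unbounded. □
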